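# The Learning Curve of Multiple-Source Adaptation with Fewer Target Labels than Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known worst-case guarantees for adaptation from $p$ sources with $m_0$ labeled target examples carry a penalty $\sqrt{p/m_0}$, and are vacuous when $m_0<p$. We determine what can be learned below that threshold in binary classification. Suppose that the best hypothesis has edge $\gamma$ over random guessing and that the target is close enough to a mixture of the sources. Then the minimax expected edge is
$$\min\Big\{\frac{\gamma^2m_0}{p},\ \gamma^2\sqrt{\frac{m_0}{p}},\ \gamma\Big\}\qquad\text{for every }m_0\ge1 .$$
This holds up to constants for exact mixtures of known sources, and up to a factor $\log(e+p/(\gamma^2m_0))$ for sampled sources and an arbitrary hypothesis set. Our algorithms are based on voting. We also show that model selection and convex ensembles can be worse by a polynomial factor.

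## 1 Introduction

In multiple-source adaptation (MSA), a learner has large labeled samples from $p$ source domains and must predict on a target domain. Mansour, Mohri, Ro, Suresh and Wu (2021) studied the case where the target is close to an unknown mixture of the sources and $m_0$ labeled target examples are available. Their algorithm LMSA trains a model for each mixture and selects one on the target sample. It pays $\tilde O(\sqrt{p/m_0})$ for not knowing the mixture, however large the hypothesis set, and they gave a lower bound of the same order.

They also observe that $p$ can be in the hundreds. It is then easy to have fewer target labels than sources, and the guarantee no longer promises to beat a coin toss. Can the first $p$ target labels be useless?

Two behaviors are familiar from weak learning. Parities on $d$ bits are learnable from $O(d)$ examples, yet $d/2$ examples give an exponentially small advantage. On a domain of $d$ points, by contrast, a constant number of examples already helps (Goldman, Kearns and Schapire, 1990). LMSA reduces adaptation to selection among exponentially many models, and selection problems can be of the first kind.

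Other work on MSA does not decide between the two. The rules of Mansour, Mohri and Rostamizadeh (2008) need no target labels, but they require the sources to agree on the labeling. Wegel et al. (2026) bound the excess risk through Pareto covering numbers, which are exponential in $p$ in the worst case. Compton et al. (2026) estimate a mixture of known densities at the optimal Kullback–Leibler rate $p/m_0$. We know of no general guarantee for $m_0<p$.

We show that MSA always has the second behavior when the mixture approximation is accurate. At every sample size, the hardest problem with $p$ sources is, up to a logarithm, that of memorizing noisy labels on $p/2$ points. In particular, a constant fraction of the labels needed by LMSA yields a constant fraction of the best edge. The proof rests on an inequality between prediction and estimation: either a certain vote predicts well, or the mixture is estimated far more accurately than the rate $\sqrt{p/m_0}$.

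Several ingredients come from elsewhere. Kong and Valiant (2018) use label-weighted inner products to extract information from fewer examples than dimensions. Blanc et al. (2024) build a weak learner for a specific class from a truncated vote. Freezing the coordinates of a random walk is familiar from Lovett and Meka (2015). Our uses of optimal designs and of nearly orthogonal vectors follow work on misspecified linear models (Du et al., 2020; Lattimore, Szepesvári and Weisz, 2020).

Section 2 formulates the problem and Section 3 solves it for known sources. Section 4 gives the general algorithm and the lower bounds. Section 5 examines model selection and ensembles.

## 2 Preliminaries

### 2.1 Definitions and notation

Labels lie in $\{-1,+1\}$. A predictor is a function $g\colon\mathcal X\to[-1,1]$, which outputs $+1$ with probability $(1+g(x))/2$. Its loss is the probability of error, $\mathcal L_{\mathcal D}(g)=\mathbb E_{\mathcal D}[(1-yg(x))/2]$. The target distribution is $\mathcal D_0$, and
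$$\operatorname{edge}(g)=\mathbb E_{\mathcal D_0}[yg(x)]=1-2\mathcal L_{\mathcal D_0}(g).$$

The sources are $\mathcal D_1,\dots,\mathcal D_p$, with empirical distributions $\widehat{\mathcal D}_k$. For $\lambda$ in the simplex $\Delta_p$, let $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$ and $\overline{\mathcal D}_\lambda=\sum_k\lambda_k\widehat{\mathcal D}_k$. Given a hypothesis set $\mathcal H$, Mansour et al. (2021) measure the quality of $\lambda$ by a sampling error plus a discrepancy:
$$\mathcal E(\lambda)=2\sup_{h\in\mathcal H}|\mathcal L_{\overline{\mathcal D}_\lambda}(h)-\mathcal L_{\mathcal D_\lambda}(h)|+2\sup_{h\in\mathcal H}|\mathcal L_{\mathcal D_0}(h)-\mathcal L_{\mathcal D_\lambda}(h)| .$$
Its minimizer is denoted by $\lambda^*$.

Let $v(h)\in\mathbb R^p$ have coordinates $\mathbb E_{\widehat{\mathcal D}_k}[yh(x)]$, and define
$$\operatorname{err}(\lambda)=\sup_{h\in\mathcal H}|\operatorname{edge}(h)-\langle\lambda,v(h)\rangle| .$$
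By the triangle inequality, $\operatorname{err}(\lambda^*)\le\mathcal E(\lambda^*)$. We assume that $v(\mathcal H)$ is compact, which is automatic for $\pm1$-valued hypotheses.

The source samples are held fixed. Guarantees are in expectation over the target sample and the algorithm's coins. The letters $c,C$ denote positive universal constants, $|z|$ is the Euclidean norm, and $|z|_\Pi^2=z^\top\Pi z$.

### 2.2 Problem formulation

Suppose that some $h\in\mathcal H$ has edge at least $\gamma\in(0,1]$. LMSA guarantees an edge of
$$\gamma-2\mathcal E(\lambda^*)-\tilde O\big(\sqrt{p/m_0}\big),$$
which is negative until $m_0$ reaches order $p/\gamma^2$. We seek the largest expected edge that can be guaranteed at each $m_0\ge1$. The answer is expressed by
$$\kappa=\max\Big\{\frac p{m_0},\sqrt{\frac p{m_0}}\Big\},\qquad \alpha=\min\Big\{\frac{\gamma^2}{\kappa},\ \gamma\Big\}.$$

## 3 Known source distributions

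We first assume that the sources are known and that the target is exactly a mixture of them. This is the setting of the lower bound of Mansour et al. (2021).

The signed measures $A\mapsto\mathbb E_{\mathcal D_k}[y1_A(x)]$ span a space of dimension $r\le p$. By the theorem of Lewis (1978), this space has a basis $\psi_1\,d\rho,\dots,\psi_r\,d\rho$, where $\rho$ is a probability measure, the $\psi_i$ are orthonormal in $L_2(\rho)$, and $\sum_i\psi_i^2\le r$ everywhere. Put
$$k(x,x')=\frac1r\sum_i\psi_i(x)\psi_i(x'),\qquad s_t(x)=\sum_{i\le t}y_ik(x_i,x),\qquad T=\max\{1,\sqrt{m_0/p}\}.$$
Let $\tau(x)$ be the first $t$ with $|s_t(x)|>T$, or $m_0$ if there is none. Return $g(x)=s_{\tau(x)}(x)/(2T)$, which lies in $[-1,1]$ because $|k|\le1$.

**Theorem 1.** *If $\mathcal D_0$ is a mixture of the sources and some predictor has edge at least $\gamma$, then $\mathbb E\operatorname{edge}(g)\ge\alpha/14$.*

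*Proof.* The signed measure of the target is $\zeta\,d\rho$ for some $\zeta$ in the span of the $\psi_i$, and $\gamma^*:=\int|\zeta|\,d\rho\ge\gamma$.

Fix $x$. The increments of $s_t(x)$ are i.i.d. with mean $\zeta(x)/r$. By orthonormality, their second moment $a(x)$ satisfies $\int a\,d\rho\le1/r$. Wald's identities give
$$\mathbb Es_\tau=\frac\zeta r\,\mathbb E\tau,\qquad \mathbb E\Big(s_\tau-\frac{\tau\zeta}r\Big)^2\le a\,\mathbb E\tau .$$
At least one of the events $\tau=m_0$, $|s_\tau-\tau\zeta/r|>T/2$ and $\tau|\zeta|/r>T/2$ occurs. Applying Markov's inequality to each gives
$$1\le\mathbb E\tau\,\Big(\frac1{m_0}+\frac{4a}{T^2}+\frac{2|\zeta|}{rT}\Big).$$
Hence, using the Cauchy–Schwarz inequality in the last step,
$$\mathbb E\operatorname{edge}(g)=\int\frac{\zeta^2\,\mathbb E\tau}{2rT}\,d\rho\ \ge\int\frac{\zeta^2\,d\rho}{2rT/m_0+8ra/T+4|\zeta|}\ \ge\frac{(\gamma^*)^2}{2rT/m_0+8/T+4\gamma^*}.$$
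The last denominator is at most $10\kappa+4\gamma^*$, which proves the claim. ∎

The vote has the correct bias at every point $x$, so it can be stopped separately at each point. This requires the source densities, which samples do not provide even when $\mathcal E(\lambda^*)$ is small.

## 4 Unknown source distributions

We now use the sources only through the vectors $v(h)$.

**Theorem 2.** *Suppose that some $h\in\mathcal H$ has edge at least $\gamma$ and that $\mathcal E(\lambda^*)\le c\gamma/\sqrt p$. For every $m_0\ge1$ and every integer $R\ge C\log(e+p/(\gamma^2m_0))$, the output $g$ of LMSA-Vote$(R)$ satisfies*
$$\mathbb E\operatorname{edge}(g)\ge c\,\alpha/R .$$
*Moreover, $\mathbb E\operatorname{edge}(g)\ge0$ for every target distribution and every $R\ge1$.*

Thus, for $\epsilon\le1$, a sample of size $\epsilon p/\gamma^2$ gives at least a fraction $c\epsilon/\log(e/\epsilon)$ of the edge $\gamma$.

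To interpret the assumption, consider an exact mixture with weights $O(1/p)$ and a class of VC-dimension $d$. By Proposition 1 of Mansour et al. (2021), the assumption holds with high probability once each source has $\tilde O(d/\gamma^2)$ examples. That is about what is needed to learn a single source.

The natural replacement for the kernel of Section 3 is an average of $h(x)h(x')$ over well-chosen hypotheses. Three difficulties arise.

- The votes can fluctuate by $\sqrt{m_0}$, and the sample is too small to estimate their covariance. We project out the span of some observed features instead.
- The bias of the vote can have the wrong sign at many points, so clipping can destroy its edge. We freeze points symmetrically, both as voters and as test points.
- The projection can remove the signal. Later phases choose new hypotheses that restore the lost directions.

### 4.1 Vote algorithm

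The subroutine in Figure 1 addresses the first two difficulties. Its inputs are a map $\phi$ from $\mathcal X$ to the unit ball of a Euclidean space and integers $1\le n\le N$ and $R\ge1$. It uses at most $4N$ target examples.

> **Figure 1: Algorithm Vote$(\phi,n,N,R)$.**
>
> 1. If $n=1$, let $\Pi=I$. Otherwise draw inputs $x_1,\dots,x_{2n}$, let $P_t$ be the orthogonal projection onto $\{\phi(x_1),\dots,\phi(x_t)\}^\perp$, and let $\Pi=\frac1n\sum_{t=n}^{2n-1}P_t$. Define $k(x,x')=\langle\phi(x),\Pi\phi(x')\rangle$.
> 2. Let $f_0=0$ and $\eta=\sqrt{n/N}$. For $t=0,\dots,N-1$, draw a new example $(x',y')$ and set
> $$f_{t+1}(x)=f_t(x)+\eta\,y'\chi_t(x')\,k(x',x)\,\chi_t(x),\qquad\text{where }\chi_t=1\{|f_t|\le2R\}.$$
> 3. Let $\bar\chi=\frac1N\sum_{t<N}\chi_t$. Let $\hat\mu$ be the average of $y(1-\bar\chi(x))\phi(x)$ over $N$ new examples.
> 4. Return $u=f_N/(3R)$, $\hat\mu$ and $\Pi$.

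We have $0\preceq\Pi\preceq I$ and $\operatorname{rank}(I-\Pi)\le2n$. A point with $\chi_t(x)=0$ is *frozen* and stays so. Therefore $|f_N|\le2R+1$, and $u$ is a valid predictor.

The next lemma, proved in Appendix A, shows that the kernel is small outside a rare set. The algorithm does not need to know that set.

**Lemma 3.** *There is a set $B\subseteq\mathcal X$, determined by the sample of step 1, with $\mathbb E\,\mathcal D_0(B)\le Ce^{-R/4}$ and the following properties.*

*(a) For all $x\notin B$, $\ \mathbb E_{x'\sim\mathcal D_0}k(x,x')^2\le R/n$.*

*(b) For all vectors $z$, $\ \mathbb E_{x\sim\mathcal D_0}\big[1_{x\notin B}\langle\Pi z,\phi(x)\rangle^2\big]\le CR^2|z|_\Pi^2/n$.*

We now show that if the vote has little edge, then $\hat\mu$ is an unusually good estimate of $\mu=\mathbb E_{\mathcal D_0}[y\phi(x)]$.

**Lemma 4.** *For every target distribution, $\mathbb E\operatorname{edge}(u)\ge0$ and*
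$$\mathbb E|\hat\mu-\mu|_\Pi^2\le C\Big(\frac{R\,\mathbb E\operatorname{edge}(u)}{\sqrt{nN}}+\frac{e^{-R/4}}N\Big).$$

*Proof.* Let $\mu_t=\mathbb E_{(x,y)\sim\mathcal D_0}[y\chi_t(x)\phi(x)]$ and $G=\sum_{t<N}\mathbb E|\mu_t|_\Pi^2$. Given the past, $f_{t+1}(x)-f_t(x)$ has mean $\eta\chi_t(x)\langle\Pi\mu_t,\phi(x)\rangle$. Multiplying this by $y$ and integrating over $\mathcal D_0$ gives $\eta|\mu_t|^2_\Pi$. Thus
$$3R\,\mathbb E\operatorname{edge}(u)=\eta G\ge0. \tag{1}$$

We next bound the probability that an independent point $x\sim\mathcal D_0$ is frozen. Write $f_N=F+W$, where
$$F(x)=\eta\sum_{t<N}\chi_t(x)\langle\Pi\mu_t,\phi(x)\rangle .$$
For fixed $x\notin B$, $W(x)$ is a sum of $N$ martingale differences. They are bounded by $2$, and by Lemma 3(a) their conditional variances are at most $\eta^2R/n=R/N$. Since $e^s\le1+s+s^2$ for $|s|\le1$, we get $\mathbb Ee^{\pm W(x)/2}\le e^{R/4}$, and so $\Pr(|W(x)|>R)\le2e^{-R/4}$.

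By Cauchy–Schwarz and Lemma 3(b),
$$\mathbb E\big[1_{x\notin B}F(x)^2\big]\le\eta^2N\cdot\frac{CR^2}{n}\,G=CR^2G .$$
A frozen point lies in $B$, or has $|W|>R$, or has $|F|>R$. Hence
$$\Pr\big(|f_N(x)|>2R\big)\le C(G+e^{-R/4}). \tag{2}$$

Given steps 1 and 2, $\hat\mu$ has mean $\mu-\frac1N\sum_t\mu_t$. Only frozen points contribute to it, so its total variance is at most $\mathcal D_0(|f_N|>2R)/N$. Jensen's inequality and (2) give
$$\mathbb E|\hat\mu-\mu|_\Pi^2\le\frac GN+\frac{C(G+e^{-R/4})}N .$$
Substituting (1) and $\eta N=\sqrt{nN}$ completes the proof. ∎

### 4.2 LMSA-Vote algorithm

Assume $m_0\ge9$; smaller samples are treated in the proof of Theorem 2. Let $N$ be the largest power of two with $9N\le m_0$, and let $n=4^J$ be the largest power of four with $n\le\min\{N,p\}$. For $0\le j\le J$, set
$$n_j=4^{-j}n,\qquad N_j=2^{-j}N,\qquad w_0=p,\qquad w_j=j^2n_j\quad(j\ge1).$$

A *design* $\nu$ is a finitely supported distribution on $\mathcal H$. It defines a feature map $\phi_\nu(x)=(\sqrt{\nu(h)}\,h(x))_h$ and a matrix $V_\nu$ with rows $\sqrt{\nu(h)}\,v(h)^\top$. Determinants and inverses below are taken on the span of $v(\mathcal H)$.

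> **Figure 2: Algorithm LMSA-Vote$(R)$.**
>
> 1. Let $A_0=0$. For $j=0,\dots,J$:
>    - Choose a design $\nu_j$ maximizing $\det(A_j+w_jV_\nu^\top V_\nu)$. Let $\phi_j$ and $V_j$ be its feature map and matrix.
>    - Obtain $(u_j,\hat\mu_j,\Pi_j)$ from Vote$(\phi_j,n_j,N_j,R)$, run on new examples.
>    - Set $A_{j+1}=A_j+w_jV_j^\top\Pi_jV_j$.
> 2. Let $u=u_0/2+\sum_{j=1}^Ju_j/(4j^2)$.
> 3. Let $\hat\lambda$ minimize $\sum_jw_j|\hat\mu_j-V_j\lambda|_{\Pi_j}^2$ over $\{\lambda\ge0:\sum_k\lambda_k\le1\}$. Let $\hat h$ maximize $\langle\hat\lambda,v(h)\rangle$ over $\mathcal H$.
> 4. On $N$ new examples, round each $y\hat h(x)$ to $\pm1$ without bias. Let $s\in\{-1,0,1\}$ be the sign of the sum.
> 5. Return $g=(u+s\hat h)/2$.

The algorithm uses at most $\sum_j4N_j+N\le m_0$ examples. The designs exist by compactness and Carathéodory's theorem.

The next lemma extends the argument of Kiefer and Wolfowitz (1960). The weight needed to repair a projection is proportional to the rank it removes, so the phases can shrink geometrically.

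**Lemma 5.** *For all $h\in\mathcal H$, $\ v(h)^\top A_{J+1}^{-1}v(h)\le15$.*

*Proof.* Let $\Sigma_j=V_j^\top V_j$, $S_j=A_j+w_j\Sigma_j$ and $\beta_j=\max_hv(h)^\top S_j^{-1}v(h)$. The matrix $S_j$ is invertible because its determinant is maximal. Moving mass of $\nu_j$ toward any $h$ cannot increase $\log\det S_j$, so
$$\beta_j\le\operatorname{tr}(\Sigma_jS_j^{-1}).$$
In particular, $\beta_0\le p/w_0=1$.

For $j\ge1$, let $S'=S_{j-1}+w_j\Sigma_j$. Then
$$S'-S_j=w_{j-1}V_{j-1}^\top(I-\Pi_{j-1})V_{j-1}$$
is positive semidefinite with rank at most $2n_{j-1}=8n_j$. The matrix $w_j\Sigma_j^{1/2}(S_j^{-1}-S'^{-1})\Sigma_j^{1/2}$ therefore has rank at most $8n_j$. It is also at most $I$, since $S_j\succeq w_j\Sigma_j$, so its trace is at most $8n_j$. As $S'\succeq S_{j-1}$,
$$\beta_j\le\operatorname{tr}(\Sigma_jS'^{-1})+\frac{8n_j}{w_j}\le\beta_{j-1}+\frac8{j^2}.$$
Thus $\beta_J\le1+8\pi^2/6<15$. Finally, $n_J=1$ gives $\Pi_J=I$ and $A_{J+1}=S_J$. ∎

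Together, the two lemmas give the inequality between prediction and estimation.

**Proposition 6.** *For every target distribution, $\mathbb E\operatorname{edge}(u)\ge0$ and*
$$\mathbb E\operatorname{err}(\hat\lambda)^2\le C\kappa R\,\mathbb E\operatorname{edge}(u)+Ce^{-R/4}\frac p{m_0}+Cp\,\mathcal E(\lambda^*)^2. \tag{3}$$

*Proof.* Let $\mu_j=\mathbb E_{\mathcal D_0}[y\phi_j(x)]$. Its coordinates are $\sqrt{\nu_j(h)}\operatorname{edge}(h)$, so $|\mu_j-V_j\lambda^*|\le\mathcal E(\lambda^*)$.

Step 3 projects the vector $(\sqrt{w_j}\,\Pi_j^{1/2}\hat\mu_j)_j$ onto a compact convex set that contains $(\sqrt{w_j}\,\Pi_j^{1/2}V_j\lambda^*)_j$. Such a projection does not increase distances, and $\sum_jw_j\le2p$. Hence
$$|\hat\lambda-\lambda^*|^2_{A_{J+1}}\le\sum_jw_j|\hat\mu_j-V_j\lambda^*|_{\Pi_j}^2\le2\sum_jw_j|\hat\mu_j-\mu_j|_{\Pi_j}^2+4p\,\mathcal E(\lambda^*)^2. \tag{4}$$
By Lemma 5 and Cauchy–Schwarz,
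$$\operatorname{err}(\hat\lambda)\le\operatorname{err}(\lambda^*)+\sqrt{15}\,|\hat\lambda-\lambda^*|_{A_{J+1}}.$$

Now apply Lemma 4 to each phase, conditionally on the earlier ones. The parameters satisfy
$$\sum_j\frac{w_j}{N_j}\le\frac{Cp}{m_0},\qquad\frac{w_0}{\sqrt{n_0N_0}}\le C\kappa,\qquad\frac{w_j}{\sqrt{n_jN_j}}=j^22^{-j/2}\sqrt{\frac nN}\le\frac{C\kappa}{j^2}\quad(j\ge1).$$
Since every $\mathbb E\operatorname{edge}(u_j)$ is nonnegative, summing over $j$ gives (3). ∎

*Proof of Theorem 2.* We use a standard binomial estimate. The sign of a sum of $N$ independent $\pm1$ variables with mean $a$ has an expectation of the same sign as $a$, and of magnitude at least $c\min\{1,|a|\sqrt N\}$. Thus $s\hat h$ has nonnegative expected edge given $\hat h$. Together with Proposition 6, this gives $\mathbb E\operatorname{edge}(g)\ge0$.

The assumptions make each of the last two terms of (3) at most $\gamma^2/128$. If the first term exceeds $\gamma^2/128$, then $\mathbb E\operatorname{edge}(u)\ge c\gamma^2/(\kappa R)$ and we are done.

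Otherwise $\mathbb E\operatorname{err}(\hat\lambda)^2\le\gamma^2/32$, so $\operatorname{err}(\hat\lambda)\le\gamma/4$ with probability at least $1/2$. On that event, $\operatorname{edge}(\hat h)\ge\gamma-2\operatorname{err}(\hat\lambda)\ge\gamma/2$. Therefore
$$\mathbb E\operatorname{edge}(s\hat h)\ge c\min\{\gamma,\gamma^2\sqrt{m_0}\}\ge c\alpha .$$

For $m_0\le8$, the algorithm instead returns $g(x)=y_1\langle\phi_0(x_1),\phi_0(x)\rangle$, whose expected edge is $|\mu_0|^2$. Since $\beta_0\le1$,
$$\gamma-\mathcal E(\lambda^*)\le\sqrt p\,|V_0\lambda^*|\le\sqrt p\,\big(|\mu_0|+\mathcal E(\lambda^*)\big).$$
So $|\mu_0|^2\ge\gamma^2/(4p)\ge\alpha/32$. ∎

The algorithm also tolerates target data from a domain unrelated to the sources. When $m_0\gg\sqrt p$ and $\gamma$ is constant, the permitted fraction is much larger than $1/\sqrt p$. The proof is in Appendix B.

**Proposition 7.** *Let $\mathcal D_0=(1-\delta)\mathcal D'+\delta\mathcal Q$, where $\mathcal Q$ is arbitrary and $\delta\le c\gamma^2/(p/m_0+\log^3(2p))$. Then Theorem 2 holds with $\mathcal E(\lambda^*)$ computed for $\mathcal D'$ in place of $\mathcal D_0$.*

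### 4.3 Lower bounds

The next result shows that $\alpha$ is the right rate. It follows from a standard hypercube argument. Both results of this subsection are proved in Appendix C.

**Theorem 8.** *For all $p\ge2$, $m_0\ge1$ and $\gamma\in(0,1]$, there are known sources and a set $\mathcal H$ with the following property. For every algorithm, there is a mixture target with $\mathcal E(\lambda^*)=0$ and best edge $\gamma$ on which the algorithm has expected edge at most $3\alpha$.*

Some bound on $\mathcal E(\lambda^*)$ is also necessary.

**Theorem 9.** *For all $p\ge2$, $s\ge1$ and $\gamma\in(0,1]$, there are known sources and a set $\mathcal H$ with the following property. For every algorithm using $m_0\le s/\gamma^2$ examples, there is a target with $\mathcal E(\lambda^*)\le7\gamma\sqrt{s/p}$ and best edge $\gamma$ on which the algorithm has expected edge at most $\gamma e^{-s}$.*

Take $s=2\log(p/\gamma)$. It follows that, for a guarantee valid at all sample sizes, the tolerance $\gamma/\sqrt p$ of Theorem 2 is optimal up to a factor $O(\sqrt{\log(p/\gamma)})$.

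Taking $s$ to be a small multiple of $p$ gives problems that LMSA solves with $\tilde O(p/\gamma^2)$ examples, but on which $cp/\gamma^2$ examples yield an exponentially small edge. Theorem 2 therefore cannot be deduced from the number of candidate models alone.

## 5 Alternative techniques

One might hope to obtain Theorem 2 from a sharper analysis of LMSA, or of the variants LMSA-Boost and LMSA-Min-max. All three return an element of $\mathcal H$ or of its convex hull. The next theorem, proved in Appendix C, rules out every algorithm of this form, even if it may negate hypotheses.

**Theorem 10.** *For all $p\ge2$, $m_0\ge1$ and $\gamma\in(0,1]$, there are known sources and a set $\mathcal H$ with the following property. For every algorithm with output $g\in\operatorname{conv}(\mathcal H\cup-\mathcal H)$, there is a mixture target with $\mathcal E(\lambda^*)=0$ and best edge $\gamma$ on which*
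$$\mathbb E\operatorname{edge}(g)\le C\,\frac{\gamma^2m_0}{p}\Big(\gamma+\sqrt{\frac{\log(p/\gamma)}{m_0}}\Big).$$

**Example.** Let $m_0=p$ and $\gamma=p^{-1/2}$. LMSA-Vote attains an edge of $\Omega(1/(p\log p))$ on these problems. Every selection rule or convex ensemble is limited to $O(p^{-3/2}\sqrt{\log p})$.

## 6 Conclusion

We determined the minimax edge of multiple-source adaptation at every target sample size, up to constants for known sources and up to one logarithm for sampled sources. When the target is close to a mixture, each of the first $p$ labels is worth about $\gamma^2/p$, and model selection cannot always extract this value.

Our results are statistical and concern binary classification with randomized predictors. We do not know whether the logarithm in Theorem 2 is necessary. When $\gamma^2m_0\gg\log(p/\gamma)$, we also leave open the largest tolerable value of $\mathcal E(\lambda^*)$, which lies between the orders $\gamma/\sqrt p$ and $\gamma^2\sqrt{m_0/p}$.

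## Appendix A. Proof of Lemma 3

If $n\le R$, both claims hold with $B=\emptyset$, because $|k|\le1$ and $|\Pi z|\le|z|_\Pi$. Assume $n>R$. We construct an exceptional set for each claim and let $B$ be their union.

**Claim (a).** Fix $x$. For $n\le t<2n$, let
$$d_t=|P_t\phi(x)|^2-|P_{t+1}\phi(x)|^2,\qquad\bar d_t=\mathbb E[d_t\mid x_1,\dots,x_t].$$
Then $d_t\ge0$ and $\sum_td_t\le1$. The matrix $P_t-P_{t+1}$ projects onto the span of $P_t\phi(x_{t+1})$, a vector of norm at most one. Hence $d_t\ge\langle P_t\phi(x),\phi(x_{t+1})\rangle^2$, and Jensen's inequality gives
$$n\,\mathbb E_{x'}k(x,x')^2\le\sum_t\bar d_t .$$
Since $e^{-d}\le1-d/2$ on $[0,1]$, we have $\mathbb E\exp\big(\sum_t(\bar d_t/2-d_t)\big)\le1$. Thus $\Pr(\sum_t\bar d_t>R)\le e^{1-R/2}$. By Fubini's theorem, the set of $x$ violating (a) has expected mass at most $e^{1-R/2}$.

**Claim (b).** We use the little Grothendieck theorem in the following form (see Pisier, 2012, Section 5). For every linear map $U$ from a Euclidean space to $L_1(\mathcal D_0)$, there is a probability density $\omega$ with respect to $\mathcal D_0$ such that, with the convention $0/0=0$,
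$$\mathbb E\big[(Uz)^2/\omega\big]\le\tfrac\pi2\|U\|^2|z|^2\quad\text{for all }z .$$

Form $R$ disjoint groups of size $l=\lfloor n/R\rfloor\ge n/(2R)$ from $x_1,\dots,x_n$. We build sets $\mathcal X=B_0\supseteq\dots\supseteq B_R$, where $B_i$ depends only on the first $i$ groups.

Suppose that $B_i$ has mass $b$. If $b=0$, set $B_{i+1}=B_i$. Otherwise, let $\widehat{\mathbb E}$ denote the average over group $i+1$. By symmetrization and the contraction inequality, the nonnegative variable
$$\sup_{|z|\le1}\ (\mathbb E_{\mathcal D_0}-\widehat{\mathbb E})\big[1_{B_i}|\langle z,\phi\rangle|\big]$$
has conditional expectation at most $2\sqrt{b/l}$. With probability at least $1/2$, it is at most $4\sqrt{b/l}$. If this event fails, set $B_{i+1}=B_i$.

If the event holds, consider $Uz=1_{B_i}\langle z,\phi\rangle$ on the subspace orthogonal to the features of group $i+1$. The empirical average vanishes on this subspace, so $\|U\|\le4\sqrt{b/l}$. Take the corresponding density $\omega$ and set $B_{i+1}=B_i\cap\{\omega>2/b\}$. This set has mass at most $b/2$, and for $z$ in the subspace,
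$$\mathbb E_{\mathcal D_0}\big[1_{B_i\setminus B_{i+1}}\langle z,\phi\rangle^2\big]\le\frac2b\cdot\frac\pi2\cdot\frac{16b}l\,|z|^2=\frac{16\pi}l|z|^2. \tag{5}$$

It follows that $\mathbb E\,\mathcal D_0(B_R)\le(3/4)^R\le e^{-R/4}$. Every vector $\Pi z$ is orthogonal to the features of all the groups. Applying (5) to $\Pi z$ and summing over $i$ gives (b) outside $B_R$, with constant $32\pi$. ∎

## Appendix B. Proof of Proposition 7

Write $\mathcal E$ and $\lambda^*$ for the quantities computed for $\mathcal D'$. Let $\lambda'=(1-\delta)\lambda^*$, which is feasible in step 3, and let $\xi_j=\delta\,\mathbb E_{\mathcal Q}[y\phi_j(x)]$. Then
$$\operatorname{err}(\lambda')\le\mathcal E+\delta,\qquad|\mu_j-\xi_j-V_j\lambda'|\le\mathcal E .$$

We claim that $\mathbb E|\xi_j|^2_{\Pi_j}\le\delta/n_j$. This is clear if $n_j=1$. Otherwise, let $I_i$ indicate that the $i$th example in step 1 of Vote was drawn from $\mathcal Q$. The vector
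$$\hat\xi=\frac1{n_j}\sum_{i\le n_j}I_iy_i\phi_j(x_i)$$
has mean $\xi_j$ and satisfies $\Pi_j\hat\xi=0$. Hence $\mathbb E|\xi_j|_{\Pi_j}^2\le\mathbb E|\xi_j-\hat\xi|^2\le\delta/n_j$.

Using $\lambda'$ in (4) therefore adds to (3) at most
$$C\delta^2+C\delta\sum_j\frac{w_j}{n_j}\le C\delta\Big(\frac p{m_0}+\log^3(2p)\Big)\le\frac{\gamma^2}{128}.$$
The bound $\gamma^2/32$ in the proof of Theorem 2 has room for this fourth term.

For $m_0\le8$, we have $\operatorname{err}(\lambda')\le9c\gamma/\sqrt p$, and the same proof applies with $\lambda'$ in place of $\lambda^*$. ∎

## Appendix C. Proofs of the lower bounds

Let $q=\lfloor p/2\rfloor\ge p/3$. In each construction, the sources are the point masses on $q$ inputs with each of the two labels, with one source repeated if $p$ is odd. The source samples thus have no sampling error.

**Proof of Theorem 8.** Let $\mathcal X=[q]$ and $\mathcal H=\{\pm1\}^q$. For $\sigma\in\mathcal H$, let $\mathcal D^\sigma$ have uniform $x$ and $\mathbb E[y\mid x]=\gamma\sigma(x)$. This is a mixture of the sources, and under it $\operatorname{edge}(g)=\gamma\langle g,\sigma\rangle/q$.

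Draw $\sigma$ uniformly, let $Z$ be the target sample, and put $b=\mathbb E[\sigma\mid Z]$. The average edge of any algorithm is at most $\gamma\,\mathbb E\|b\|_1/q$.

Given the inputs, $\mathbb E|b(x)|$ is the total variation distance between the laws of the labels at $x$ under $\sigma(x)=1$ and $\sigma(x)=-1$. This is at most $\gamma$ times the number of those labels, so $\mathbb E\|b\|_1\le\gamma m_0$. Pinsker's inequality and the independence of the coordinates of $\sigma$ also give
$$\mathbb E|b|^2\le2\sum_xI(\sigma(x);Z)\le2I(\sigma;Z)\le2\gamma^2m_0. \tag{6}$$
Thus $\mathbb E\|b\|_1\le\min\{\gamma m_0,\gamma\sqrt{2qm_0},q\}$, and the average edge is at most $3\alpha$. ∎

**Proof of Theorem 9.** Let $K=\lceil e^{3s}\rceil$. By Hoeffding's inequality and a union bound, there are $\sigma^1,\dots,\sigma^K\in\{\pm1\}^q$ with $|\langle\sigma^i,\sigma^j\rangle|\le2\sqrt{q\log K}$ for all $i\ne j$.

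Let $\mathcal X=\{\pm1\}^K$, and let $\mathcal H$ consist of the coordinates $h_i(x)=x_i$. The source inputs are $x^l=(\sigma^i(l))_{i\le K}$ for $l\in[q]$. Target $j$ has $x$ uniform on $\mathcal X$ and $\mathbb E[y\mid x]=\gamma x_j$, so $h_i$ has edge $\gamma1_{i=j}$.

Consider the mixture with uniform $l$ and $\mathbb E[y\mid l]=\gamma\sigma^j(l)$. It gives $h_i$ the edge $\gamma\langle\sigma^i,\sigma^j\rangle/q$. Hence
$$\mathcal E(\lambda^*)\le2\gamma\sqrt{(\log K)/q}\le7\gamma\sqrt{s/p}.$$

Let $\mathbb E_0$ refer to samples with uniform inputs and independent uniform labels, and let $L_j$ be the likelihood ratio of the sample under target $j$. Then $\mathbb E_0L_j^2=(1+\gamma^2)^{m_0}\le e^s$. For the output $g$, the coefficients $g_j=\mathbb E_x[g(x)x_j]$ satisfy $\sum_jg_j^2\le1$ by Bessel's inequality. The average edge over $j$ is therefore
$$\frac\gamma K\,\mathbb E_0\sum_jL_jg_j\le\frac\gamma K\sqrt{Ke^s}\le\gamma e^{-s}. \qquad∎$$

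**Proof of Theorem 10.** Use the sources of Theorem 8. Let $\mathcal H=\{\sigma^1,\dots,\sigma^K\}$ consist of independent uniform sign vectors, and consider the targets $\mathcal D^{\sigma^j}$.

Let $\mathbb E_0$ again refer to samples with independent uniform labels, and let $L_\sigma(Z)=\prod_t(1+\gamma y_t\sigma(x_t))$. For every algorithm with output in $\operatorname{conv}(\mathcal H\cup-\mathcal H)$, the average edge over the $K$ targets is at most
$$\frac\gamma q\,\mathbb E_0\max_i|\langle\sigma^i,\hat a\rangle|,\qquad\text{where }\hat a=\frac1K\sum_jL_{\sigma^j}(Z)\,\sigma^j. \tag{7}$$

Let $a=\mathbb E_\sigma[L_\sigma(Z)\sigma]$ for uniform $\sigma$. This vector does not depend on $\mathcal H$, and $\mathbb E_0|a|=\mathbb E|b|\le\gamma\sqrt{2m_0}$ by (6). Averaging over $\mathcal H$,
$$\mathbb E_{\mathcal H}\max_i|\langle\sigma^i,a\rangle|\le\sqrt{2\log(2K)}\,|a|,\qquad\mathbb E_{\mathcal H}\mathbb E_0|\hat a-a|^2\le\frac{q\,e^{\gamma^2m_0}}K .$$
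Since $|\sigma^i|=\sqrt q$, some choice of $\mathcal H$ makes (7) at most
$$\frac{2\gamma^2}q\sqrt{m_0\log(2K)}+\gamma\sqrt{e^{\gamma^2m_0}/K}.$$
Taking $K=\lceil e^{\gamma^2m_0}p^2/\gamma^2\rceil$ gives the stated bound. ∎
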